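# The Stochastic Monge–Kantorovich Problem without Selection Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of X. Zhang's existence theorem for stochastic optimal transference plans. The optimal plan of least Hilbert norm is a pointwise limit of countably valued kernels, and is therefore measurable. Only basic facts about weak convergence are needed. The same construction gives the stochastic Kantorovich duality without assuming the classical one.

## 1. Introduction and Main Results

Let $X$ and $Y$ be Polish spaces with fixed compatible metrics. For a Polish space $E$, we write $\mathcal P(E)$ for the Borel probability measures on $E$ with the weak topology, and $\alpha(f)$ for $\int f\,d\alpha$. The marginals of $\pi\in\mathcal P(X\times Y)$ are denoted by $\pi^X$ and $\pi^Y$, and $\Pi(\mu,\nu)$ is the set of those $\pi$ with $\pi^X=\mu$ and $\pi^Y=\nu$. The classical Monge–Kantorovich problem with cost $c$ is
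$$
C^{\rm deter}(c,\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\pi(c).
$$
Its minimizers are called optimal plans; see [9] for the general theory.

Now let $(\Omega,\mathscr F,P)$ be a probability space, not necessarily complete. A *kernel* from $\Omega$ to $E$ is a family $\alpha_\omega\in\mathcal P(E)$ such that $\omega\mapsto\alpha_\omega(B)$ is $\mathscr F$-measurable for every Borel set $B$. Fix kernels $\mu$ and $\nu$ from $\Omega$ to $X$ and $Y$, and a cost $c:\Omega\times X\times Y\to[0,\infty]$ satisfying

**(H)** $c$ is continuous in $(x,y)$ for every $\omega$, and $\mathscr F$-measurable in $\omega$ for every $(x,y)$.

Such a function is jointly measurable. Let $\mathcal K(\mu,\nu)$ consist of the kernels $\pi$ with $\pi_\omega\in\Pi(\mu_\omega,\nu_\omega)$ for all $\omega$, and put
$$
C^{\rm stoch}(c,\mu,\nu):=\inf_{\pi\in\mathcal K(\mu,\nu)}\mathbb E\big[\pi_\omega(c(\omega))\big],
\qquad
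v(\omega):=C^{\rm deter}(c(\omega),\mu_\omega,\nu_\omega).
$$

To attain the first infimum, one has to choose optimal plans measurably in $\omega$. For costs independent of $\omega$, this is done with selection or uniformization theorems in [9, Corollary 5.22], [3, Lemma 2.2] and, recently, [8, Theorem 3.6 and Remark 3.7]. The random case (H) is the main theorem of X. Zhang [10, Theorem 1.1]. His argument establishes the stability of optimal plans through cyclical monotonicity and then applies a measurable selection theorem on a space of cost functions. Bogachev and Malofeev [1] observed that it has a gap, since $\omega\mapsto c(\omega)$ need not be measurable as a map into that space. They showed, with the help of a number of auxiliary results, that the theorem is nevertheless true [1, Theorem 4.2].

Our purpose is to prove this theorem directly, in the following form.

**Theorem 1.1.** *Assume (H). Then $v$ is $\mathscr F$-measurable, and there is $\pi^{\rm opt}\in\mathcal K(\mu,\nu)$ with $\pi^{\rm opt}_\omega(c(\omega))=v(\omega)$ for every $\omega$. Moreover,*
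$$
C^{\rm stoch}(c,\mu,\nu)=\mathbb E\big[\pi^{\rm opt}_\omega(c(\omega))\big]
=\mathbb E\big[C^{\rm deter}(c(\omega),\mu_\omega,\nu_\omega)\big].\tag{1.1}
$$
*This value is finite if $\mathbb E\big[(\mu_\omega\otimes\nu_\omega)(c(\omega))\big]<\infty$.*

**Remark 1.2.** The usual approach has two parts: showing that a set-valued map is measurable, and invoking a selection theorem. We need neither. Replacing the marginal constraints by a penalty lets us search one countable set of measures for all $\omega$. Preferring measures of small norm then forces the search to converge. No duality, cyclical monotonicity or topology on costs is used, and even the existence of deterministic optimal plans is obtained along the way.

The same penalty gives the duality theorem [10, Theorem 1.3]. Let $L^1(\mu)$ be the set of measurable $\psi:\Omega\times X\to\mathbb R$ with $\mathbb E[\mu_\omega(|\psi(\omega)|)]<\infty$. Let $Lip_b^\omega(X)$ be the set of bounded measurable $\psi$ that are Lipschitz in $x$ for each $\omega$. Define $L^1(\nu)$ and $Lip^\omega_b(Y)$ likewise, and set
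$$
D(\psi,\phi):=\mathbb E\big[\nu_\omega(\phi(\omega))-\mu_\omega(\psi(\omega))\big].
$$

**Theorem 1.3.** *Under (H),*
$$
C^{\rm stoch}(c,\mu,\nu)
=\sup_{\substack{\psi\in L^1(\mu),\ \phi\in L^1(\nu)\\ \phi-\psi\le c}}D(\psi,\phi)
=\sup_{\substack{\psi\in Lip^\omega_b(X),\ \phi\in Lip^\omega_b(Y)\\ \phi-\psi\le c}}D(\psi,\phi),
$$
*where the constraint is $\phi(\omega,y)-\psi(\omega,x)\le c(\omega,x,y)$ at every point.*

**Remark 1.4.** The devices we combine are known.

- Selecting the point of least norm in a convex set is classical; see [5] for selections by metric projection.
- Hilbert norm penalties on the marginals appear in numerical transport [6, 7].
- Korman, McCann and Seis [4] derive duality from the first-order condition of a quadratically penalized problem. We apply their idea to approximate minimizers, with a variation of Frank–Wolfe type.
- Taking the first nearly optimal term of a fixed sequence is standard, and is used for potentials in [3].
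- The tightness argument in Lemma 2.2 is the usual one [9, Lemma 4.4].

Section 2 introduces the norm and the penalty, and Section 3 proves the two theorems. We do not revisit the characterization of optimal plans in [10, Theorem 1.4].

## 2. Preliminaries

We use the following textbook facts about a Polish space $E$.

- *Portmanteau theorem:* $\alpha_n\to\alpha$ in $\mathcal P(E)$ if and only if $\liminf_n\alpha_n(G)\ge\alpha(G)$ for all open $G$.
- *Prokhorov's theorem:* a subset of $\mathcal P(E)$ is relatively compact if and only if it is tight.
- *A pointwise weak limit of kernels is a kernel.* Indeed, its integrals of bounded continuous functions are measurable in $\omega$. This passes to indicators of open sets by monotone convergence, and to Borel sets by Dynkin's lemma.

The next lemma is also standard.

**Lemma 2.1.** *There are $1$-Lipschitz functions $f_j:E\to[0,1]$, $j\ge1$, such that $\alpha_n\to\alpha$ in $\mathcal P(E)$ if and only if $\alpha_n(f_j)\to\alpha(f_j)$ for every $j$.*

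*Proof.* Take a countable base $\mathcal U$ closed under finite unions. Enumerate the functions $f_{G,m}:=d(\cdot,E\setminus G)\wedge\frac1m$, where $G\in\mathcal U$, $m\ge1$ and $d(\cdot,\emptyset)=\infty$. Suppose their integrals converge. Since $mf_{G,m}\uparrow1_G$, we get $\liminf_n\alpha_n(G)\ge\alpha(G)$ for $G\in\mathcal U$. Every open set is an increasing union of such sets, so the portmanteau theorem applies. The converse is immediate. ∎

For finite signed measures $a,b$ on $E$, define
$$
\langle a,b\rangle:=\sum_{j\ge1}2^{-j}a(f_j)\,b(f_j),\qquad \|a\|^2:=\langle a,a\rangle .
$$
By Lemma 2.1, $\|\alpha-\beta\|$ is a metric for weak convergence on $\mathcal P(E)$, and it is bounded by $1$. It makes $\mathcal P(E)$ isometric to a subset of $\ell^2$, hence separable. We use this notation on each of $X$, $Y$ and $X\times Y$, and fix a dense sequence $(\gamma_k)_{k\geq1}$ in $\mathcal P(X\times Y)$.

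Put $c_n:=c\wedge n$. For **every** $\pi\in\mathcal P(X\times Y)$, define
$$
J_n(\omega,\pi):=\pi(c_n(\omega))+n\|\pi^X-\mu_\omega\|^2+n\|\pi^Y-\nu_\omega\|^2 .
$$
This function is finite, measurable in $\omega$, continuous in $\pi$ and nondecreasing in $n$. Also,
$$
J_n(\omega,\pi)\le\pi(c(\omega))\qquad\text{for }\pi\in\Pi(\mu_\omega,\nu_\omega).\tag{2.1}
$$

**Lemma 2.2.** *Fix $\omega$ and $t<\infty$, and suppose that $J_n(\omega,\pi_n)\le t+1/n$ for all $n$. Then $(\pi_n)$ is relatively compact, and each limit point $\pi$ satisfies $\pi\in\Pi(\mu_\omega,\nu_\omega)$ and $\pi(c(\omega))\le t$.*

*Proof.* The penalty terms force $\pi_n^X\to\mu_\omega$ and $\pi_n^Y\to\nu_\omega$. So both sequences of marginals are tight. Taking products of compact sets shows that $(\pi_n)$ is tight, hence relatively compact.

Any limit point $\pi$ has marginals $\mu_\omega$ and $\nu_\omega$. For $n\ge m$ we have $\pi_n(c_m(\omega))\le t+1/n$. Since $c_m(\omega)$ is bounded and continuous, $\pi(c_m(\omega))\le t$. Now let $m\to\infty$. ∎

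## 3. Proofs of Main Theorems

### Proof of Theorem 1.1

**Step 1: the value.** By continuity of $J_n$ in $\pi$,
$$
v_n(\omega):=\inf_{\pi\in\mathcal P(X\times Y)}J_n(\omega,\pi)=\inf_kJ_n(\omega,\gamma_k),
$$
so $v_n$ is measurable. Fix $\omega$ and let $t:=\sup_nv_n(\omega)$. By (2.1), $t\le v(\omega)$. If $t<\infty$, choose $\pi_n$ with $J_n(\omega,\pi_n)\le t+1/n$. Lemma 2.2 gives a plan in $\Pi(\mu_\omega,\nu_\omega)$ of cost at most $t$, so $t=v(\omega)$ and this plan is optimal. If $t=\infty$, then $v(\omega)=\infty$ too. In either case
$$
v_n(\omega)\uparrow v(\omega).\tag{3.1}
$$
In particular, $v$ is measurable.

**Step 2: the plan.** On the measurable set $\{v=\infty\}$ every plan is optimal, and we take $\pi^{\rm opt}_\omega:=\mu_\omega\otimes\nu_\omega$. On $\{v<\infty\}$, define
$$
\begin{aligned}
I_n(\omega)&:=\{k:\ J_n(\omega,\gamma_k)<v(\omega)+1/n\},\\
r_n(\omega)&:=\inf\{\|\gamma_k\|:\ k\in I_n(\omega)\},\\
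k_n(\omega)&:=\min\{k\in I_n(\omega):\ \|\gamma_k\|<r_n(\omega)+1/n\}.
\end{aligned}
$$
The set $I_n(\omega)$ is nonempty because $v_n\le v$. Each event $\{\omega: k\in I_n(\omega)\}$ lies in $\mathscr F$, so $r_n$ and $k_n$ are measurable. Thus $\omega\mapsto\gamma_{k_n(\omega)}$ is a kernel. We claim that for each $\omega$ it converges to an optimal plan.

Fix $\omega$, and let $O$ be the convex set of optimal plans at $\omega$. If $\sigma\in O$, then $J_n(\omega,\sigma)\le v(\omega)$ by (2.1). Hence $k\in I_n(\omega)$ whenever $\gamma_k$ is close enough to $\sigma$. By density $r_n(\omega)\le\|\sigma\|$, and so
$$
\|\gamma_{k_n(\omega)}\|\le r+1/n,\qquad\text{where } r:=\inf_{\sigma\in O}\|\sigma\|.
$$
By Lemma 2.2, the sequence $(\gamma_{k_n(\omega)})_n$ is relatively compact and its limit points lie in $O$. By the last inequality, they all have norm $r$. If $\sigma$ and $\tau$ are two of them, then $(\sigma+\tau)/2\in O$, and the parallelogram law gives
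$$
\|\sigma-\tau\|^2=4r^2-4\Big\|\frac{\sigma+\tau}2\Big\|^2\le0 .
$$
So there is exactly one limit point, which proves the claim. Set $\pi^{\rm opt}_\omega:=\lim_n\gamma_{k_n(\omega)}$. As a pointwise limit of kernels, this is a kernel.

**Step 3: integration.** Every $\pi\in\mathcal K(\mu,\nu)$ satisfies $\pi_\omega(c(\omega))\ge v(\omega)$, with equality for $\pi^{\rm opt}$. Taking expectations gives (1.1). The finiteness assertion follows from $v(\omega)\le(\mu_\omega\otimes\nu_\omega)(c(\omega))$. ∎

### Proof of Theorem 1.3

Integrating $\phi-\psi\le c$ against $\pi^{\rm opt}_\omega(dx,dy)P(d\omega)$ gives $D(\psi,\phi)\le C^{\rm stoch}(c,\mu,\nu)$ for every admissible integrable pair. Bounded pairs are integrable, and $\mathbb E v_n\uparrow C^{\rm stoch}(c,\mu,\nu)$ by (3.1) and (1.1). It therefore suffices to find, for each $n$, a pair $(\psi,\phi)\in Lip^\omega_b(X)\times Lip^\omega_b(Y)$ with
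$$
\phi-\psi\le c\qquad\text{and}\qquad D(\psi,\phi)\ge\mathbb E v_n-3/n.\tag{3.2}
$$

Let $\gamma=\gamma(\omega)$ be the first $\gamma_k$ with $J_n(\omega,\gamma_k)<v_n(\omega)+n^{-3}$. This is a kernel. Suppressing $\omega$, put $a:=\gamma^X-\mu$, $b:=\gamma^Y-\nu$ and
$$
\psi(x):=2n\langle a,\delta_x-\gamma^X\rangle,\qquad
\phi(y):=\gamma(c_n)-2n\langle b,\delta_y-\gamma^Y\rangle-\frac3n .
$$
We have $\langle a,\delta_x\rangle=\sum_j2^{-j}a(f_j)f_j(x)$ with $|a(f_j)|\le1$, and similarly for $b$. So $\psi$ and $\phi$ are jointly measurable, bounded uniformly in $\omega$, and $2n$-Lipschitz.

Fix $(x,y)$ and let $s:=n^{-2}$. Expanding the squares in $J_n$, and using $\|\delta_x-\gamma^X\|\le1$ and $\|\delta_y-\gamma^Y\|\le1$, we obtain
$$
-n^{-3}\le J_n\big((1-s)\gamma+s\delta_{(x,y)}\big)-J_n(\gamma)
\le s\Big[c_n(x,y)+\psi(x)-\phi(y)-\frac3n\Big]+2ns^2 .
$$
After division by $s$, this reads $\phi(y)-\psi(x)\le c_n(x,y)$. Hence $\phi-\psi\le c$.

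Finally, termwise integration gives $\mu(\psi)=-2n\|a\|^2$ and $\nu(\phi)=\gamma(c_n)+2n\|b\|^2-3/n$. Therefore
$$
\nu(\phi)-\mu(\psi)\ge J_n(\gamma)-3/n\ge v_n-3/n .
$$
Taking expectations proves (3.2). ∎

**Remark 3.1.** Hypothesis (H) served only to provide functions $c_n\uparrow c$ that satisfy (H) and $0\le c_n\le n$. Suppose instead that $c$ is jointly measurable and lower semicontinuous in $z=(x,y)$, and take
$$
c_n(\omega,z):=\inf_{z'}\{c(\omega,z')\wedge n+n\,d(z,z')\}.
$$
Both proofs apply unchanged whenever these functions are measurable in $\omega$. This is obvious if $c$ does not depend on $\omega$. It also holds if $\mathscr F$ is $P$-complete, because every set in $\mathscr F\otimes\mathscr B(X\times Y)$ then projects to a set in $\mathscr F$ [2, Theorem III.23].
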